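# Resilient Control under Denial-of-Service: One Controller, Near-Optimal for Every Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a known, stabilizable linear process whose sampled, noisy and possibly partial measurements are subject to Denial-of-Service (DoS). The actuator channel is reliable, and no restriction is placed on the attack. Performance is the energy gain from initial state, disturbance and noise to state and input, with positive definite weights. For every $\varepsilon>0$, we construct one finite-order controller that has no advance information on the attack. Under each individual attack, its gain is at most $1+\varepsilon$ times the best gain of any causal controller, linear or not, designed with knowledge of that entire attack. The same factor holds for the long-run gain, and for the stability margin against unstructured, energy-bounded uncertainty. The controller consists of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ predictors with state resetting, a number that depends on neither the process nor the attack.

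## I. Introduction

A feedback loop that is closed over a network can be opened by anyone who is able to jam that network. The resulting packet losses are chosen by an adversary, and the designer rarely knows how frequent or how long they will be. A controller tuned for mild attacks may then fail, while one tuned for severe attacks may perform poorly when the attack is mild or has ended.

De Persis and Tesi [1] modelled DoS by bounds on its average frequency and duration. Feng and Tesi [2] showed that, with state measurements, a predictor with state resetting preserves stability over the largest possible range of these bounds. Later work addressed partial measurements [3], remote controllers [4], limited data rates [5], data-driven design [6], and online estimation of the attack parameters [7]. Observability under loss patterns generated by an automaton was characterized in [8].

These results determine which classes of attacks can be survived. They do not determine how well one can do under the attack that actually occurs. The conclusions of [2] point to two such issues, namely performance under measurement noise and partial state measurements. A third issue is that a predictor relies on the process model, so that its tolerance to model errors matters.

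For a given sampling pattern and a given attenuation level, $H_\infty$ theory decides whether the level is achievable and provides a controller [9], [10]. Closest to our problem, Mirkin [11] obtained non-conservative designs for sampling patterns that are unknown in advance; see also [12], [13]. These $H_\infty$ designs start from a prescribed level. Under DoS, however, the best level is a property of the attack, and it is typically unbounded over the attacks admitted in [2]. Prescribing it amounts to knowing the severity of the attack. Regret-optimal control [14] uses a different benchmark, in which the disturbance is known in advance.

This paper shows that, for DoS on the measurement channel and quadratic performance, knowing the attack gives essentially no advantage. One controller of fixed order comes within any prescribed factor $1+\varepsilon$ of the optimum for all attacks simultaneously. It also recovers, in the sense that its long-run gain and its stability margin are within the same factor of their own optima.

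Section II sets up the problem. Section III contains a lower bound for all controllers, the design that matches it, the result on stability margins, and a digital implementation. Section IV gives an example, and Section V discusses the limits of the results.

### A. Notation

We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_{\min}$ for the smallest eigenvalue. The symbols $\succ$ and $\succeq$ refer to the order of symmetric matrices, and $(a)_+:=\max\{a,0\}$. Variables with jumps are right-continuous.

## II. The framework

### A. Process dynamics and network

Consider
$$
\dot x=Ax+Bu+d,\qquad x(0)=x_0,\qquad y_k=C_kx(t_k)+n_k, \tag{1}
$$
where $x\in\mathbb R^n$, the signals $u$ and $d$ are locally square integrable, and $0\le t_0<t_1<\dots$ are the transmission attempts. The matrix $C_k$ consists of those rows of a fixed matrix $C$ whose measurements get through at $t_k$. It is empty if nothing gets through. Different sensors may thus be attacked at different times.

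We call $\sigma=\{(t_k,C_k)\}_{k\ge0}$ the *attack*, and we write $w=(x_0,d,\{n_k\})$.

### B. Control objective

Given weights $W$ and $\Pi$, define the cost and the exogenous energy
$$
Z(s,t):=\int_s^t\big(x'Wx+\|u\|^2\big),\qquad
E(t):=x_0'\Pi x_0+\int_0^t\|d\|^2+\sum_{t_k\le t}\|n_k\|^2 .
$$
A *controller* is any deterministic map from $\{y_k\}$ to $u$ such that $u$ on $[0,t[$ depends only on the $y_k$ with $t_k<t$. Its gain from time $s$ onwards is
$$
\gamma_s(\mathcal K,\sigma):=\inf\{\gamma\ge0:\ Z(s,t)\le\gamma^2E(t)\ \text{ for all } w \text{ and all } t\ge s\},
$$
with $\inf\emptyset=\infty$. Thus $\gamma_0$ is the usual energy gain. We call $\gamma_\infty:=\lim_{s\to\infty}\gamma_s$ the *long-run gain*. The benchmark is
$$
\gamma_s^*(\sigma):=\inf_{\mathcal K}\gamma_s(\mathcal K,\sigma),\qquad s\in[0,\infty]. \tag{2}
$$
The infimum is taken separately for each $\sigma$. The competing controllers may therefore know the whole attack in advance, and they may be nonlinear and have unlimited memory.

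The objective is to approach $\gamma_0^*(\sigma)$ and $\gamma_\infty^*(\sigma)$, for all $\sigma$, with one controller that learns $(t_k,C_k)$ only at time $t_k$.

As in [2], the loop is called *stable* if $x$, $u$ and the predictor states are bounded whenever $d$ and $n$ are bounded, and tend to zero whenever $d$ and $n$ do.

### C. Assumptions – Unconstrained DoS

The following assumptions hold throughout.

**Assumption 1** (*Process*). The matrices $A,B,C$ are known, $(A,B)$ is stabilizable, $W\succ0$ and $\Pi\succ0$.

**Assumption 2** (*Network*). There is $\Delta>0$ such that $t_{k+1}-t_k\ge\Delta$ for all $k$. The input $u$ reaches the process without loss.

**Remark 1.** Nothing is assumed about the frequency or duration of DoS, or about observability. All the estimates below hold trajectory by trajectory, so they also cover an attacker who reacts to the closed-loop signals.

### D. Previous work and paper contribution

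The starting point is the following result.

**Theorem 1** (Feng and Tesi [2]). *Let $C=I$ and $t_k=k\Delta$, and let a packet be lost exactly when $t_k$ lies in a DoS interval. Suppose that every time window of length $h$ contains at most $\eta+h/\tau_D$ onsets of DoS and at most $\kappa+h/T$ time units of DoS, where*
$$
\frac1T+\frac{\Delta}{\tau_D}<1. \tag{3}
$$
*Then the waiting times for a successful transmission are bounded. Moreover, if $A+BK$ is Hurwitz, the loop is stable under $u=K\hat x$, $\dot{\hat x}=A\hat x+Bu$, with $\hat x$ reset to $y_k$ at each successful transmission.*

Condition (3) cannot be weakened, so Theorem 1 is optimal as a statement about stability for a class of attacks. We prove a statement about performance for each attack. For every $N\ge1$ we construct a controller $\mathcal K_N$, made of $N+1$ predictors, such that
$$
\gamma_0(\mathcal K_N,\sigma)\le R\,\gamma_0^*(\sigma),\qquad
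\gamma_\infty(\mathcal K_N,\sigma)\le R\,\gamma_\infty^*(\sigma)\qquad\text{for all }\sigma. \tag{4}
$$
The factor $R$ can be taken arbitrarily close to
$$
R_N:=\left(\frac{(N+1)^{1+1/N}}{N}\right)^{1/2},
$$
which is $1+O(N^{-1}\log N)$ as $N\to\infty$. For instance, $R_1=2$, $R_5\approx1.31$ and $R_{25}\approx1.09$.

The design uses two known ideas. One is the cost-to-come formulation of $H_\infty$ control [9], [15]. The other is the geometric revision of a guess, familiar from online algorithms [16]. That such a revision might cost nothing is suggested by Parrott's completion theorem [17].

The difficulty is that a filter for a new level depends on all past data, which a controller of fixed order cannot store. We overcome this by creating new filters as convex combinations of existing ones. We then show that every revision is accompanied by a disturbance that no controller can attenuate much better.

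## III. Main results

Section III-A gives the lower bound, and Section III-B the controller and the proof of (4). Sections III-C and III-D deal with model uncertainty and digital implementation.

### A. Key lemma

For $q\ge0$, which plays the role of $\gamma^{-2}$, let
$$
\mathcal R_q(X):=A'X+XA-X(BB'-qI)X+W,
$$
and let $X_h(q)$ solve $\partial_hX_h=\mathcal R_q(X_h)$ with $X_0=0$. We use two standard facts on linear-quadratic games [9, Chs. 4 and 9]. Under Assumption 1, there is $q^*\in\,]0,\infty[$ with the following properties.

* For $q<q^*$, $X_h(q)$ exists for all $h\ge0$ and converges, as $h\to\infty$, to the stabilizing solution $X(q)\succ0$ of $\mathcal R_q(X)=0$. The map $q\mapsto X(q)$ is smooth and nondecreasing.
* For $q>q^*$, $X_h(q)\succeq0$ is unbounded on its maximal interval of existence.

Call $w$ *silent before $t$* if, with $u=0$, it gives $y_k=0$ for all $t_k<t$. Let $\mathcal U_t$ be the set of inputs that vanish on $[0,t[$. Causality and induction on $k$ give the following property, for any controller.

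**(S)** Let $w$ be silent before $t$, and let $w^\circ$ be arbitrary. The closed-loop inputs produced by $w^\circ$ and $w^\circ+w$ agree on $[0,t[$. Hence the difference of the two trajectories is the response of (1) to $w$ and to some input in $\mathcal U_t$.

For a fixed attack, define
$$
\Gamma_s^2:=\sup\ \inf_{u\in\mathcal U_t}\frac{Z(s,t_f)}{E(t_f)}, \tag{5}
$$
where the supremum is over $s\le t\le t_f$ and over all $w$ that are silent before $t$ and have $E(t_f)>0$. The function $s\mapsto\Gamma_s$ is nonincreasing, and we denote its limit by $\Gamma_\infty$.

**Lemma 1.** *The following statements hold for every attack.*

*(a) $\gamma_s^*\ge\Gamma_s$ for all $s\in[0,\infty]$.*

*(b) Let $s\le t$, $q\in\,]0,q^*[$ and $\beta\in\,]0,1]$. Let $w$ be silent before $t$, with $E(t)>0$, and suppose that its response with $u=0$ satisfies*
$$
q\int_s^tx'Wx+q\,x(t)'X(q)x(t)\ge\beta E(t). \tag{6}
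$$
*Then $q\Gamma_s^2\ge\beta$.*

*(c) $q^*\Gamma_s^2\ge1$ for all $s$.*

*Proof.* (a) Let $s<\infty$ and $\gamma_s(\mathcal K,\sigma)<\infty$. The closed-loop response to $w^\circ=0$ has zero cost after $s$. By (S), the cost $Z(s,t_f)$ of the response to a silent $w$ is then at least $\inf_{u\in\mathcal U_t}Z(s,t_f)$. Thus $\gamma_s(\mathcal K,\sigma)\ge\Gamma_s$. The case $s=\infty$ follows by taking limits.

(b) Let $t_f=t+h$. On $[t,t_f]$, let $x^\circ$ be the trajectory that starts at $x(t)$ and is driven by
$$
u^\circ=-B'\pi,\qquad d^\circ=q\pi,\qquad \pi(\tau):=X_{t_f-\tau}(q)\,x^\circ(\tau).
$$
Then $\dot\pi=-A'\pi-Wx^\circ$ and $\pi(t_f)=0$. Integrating the derivative of $\pi'x^\circ$ shows that the cost $Z^\circ$ of this trajectory satisfies $qZ^\circ=q\,x(t)'X_h(q)x(t)+\int_t^{t_f}\|d^\circ\|^2$.

Continue $w$ after $t$ with the fixed signal $d^\circ$ and with zero noise. For any $u\in\mathcal U_t$,
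$$
\frac{d}{d\tau}\,\pi'(x-x^\circ)=-x^{\circ\prime}W(x-x^\circ)-u^{\circ\prime}(u-u^\circ).
$$
The left-hand side integrates to zero over $[t,t_f]$. Hence $Z(t,t_f)\ge Z^\circ$, that is,
$$
qZ(t,t_f)\ge q\,x(t)'X_h(q)x(t)+E(t_f)-E(t). \tag{7}
$$
Combining (6) and (7) gives, for all $u\in\mathcal U_t$,
$$
qZ(s,t_f)\ge\beta E(t_f)-q\,x(t)'\big(X(q)-X_h(q)\big)x(t).
$$
Divide by $E(t_f)\ge E(t)>0$ and let $h\to\infty$.

(c) Let $q>q^*$ and $s<\infty$. Choose an interval $[t',t]$ with $s<t'<t$ that contains no $t_k$. With $x_0=0$, $n=0$ and $u=0$, a disturbance supported in this interval can steer $x(t)$ to any unit vector, with energy at most some constant $c_0$. Such a $w$ is silent before $t$. Choose $h$ and the unit vector so that $q\,x(t)'X_h(q)x(t)\ge c_0$. The derivation of (7) only requires the Riccati solution to exist on $[0,h]$, so $qZ(t,t_f)\ge E(t_f)$. Thus $q\Gamma_s^2\ge1$, and we let $q\downarrow q^*$. ∎

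### B. Analog predictor-based controller

Fix $N\ge1$ and set $\alpha:=(N+1)^{-1/N}$. Choose $\bar q$ and then $c>0$ such that
$$
\alpha(1-\alpha^N)q^*\le\bar q<q^*,\qquad X(q)+\frac{d}{dq}\big(qX(q)\big)\preceq cW\quad\text{on }[0,\bar q]. \tag{8}
$$
Finally, choose $\nu\in\,]0,1[$ such that $\rho:=c\nu<1$, and define
$$
\beta:=\frac{1-\alpha^N}{(1+\nu)^2},\qquad
R^2:=\frac{1+\nu}{(1-\rho)\alpha\beta}=\frac{(1+\nu)^3}{1-c\nu}\,R_N^2 . \tag{9}
$$
None of these constants depends on the attack, and $R\to R_N$ as $\nu\to0$.

The controller stores a *level* $q\in\,]0,\bar q]$ and $N+1$ filters $(Y_j,v_j)$, $j=0,\dots,N$, where $Y_j$ is a symmetric matrix and $v_j\in\mathbb R^n$. Filter $j$ runs at level $q_j$, where $q_0:=0$ and $q_j:=\alpha^{j-1}q$ for $j\ge1$. Filter 0 is a Kalman filter with forgetting, filter 1 generates the input, and the others are reserves.

*Initialization.* Set $Y_j=\Pi$ and $v_j=0$. Let $q$ be the largest of $\bar q,\alpha\bar q,\alpha^2\bar q,\dots$ such that $\Pi\succ(1+\nu)qX(q)$.

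*Flow.* With $\mu:=\nu\min\{1,\lambda_{\min}(Y_1)\}$, let
$$
\begin{aligned}
\dot q&=\nu\mu\,q\,(1-q/\bar q),\\
\dot Y_j&=-A'Y_j-Y_jA-Y_j^2-\mu Y_j-(1-\rho)q_jW,\\
\dot v_j&=-(A'+Y_j+\mu I)v_j+Y_jBu,\\
u&=-B'X(q)\hat x,\qquad \hat x:=\big(Y_1-qX(q)\big)^{-1}v_1 .
\end{aligned} \tag{10}
$$

*Transmission.* At $t_k$, add $(C_k'C_k,\ C_k'y_k)$ to every $(Y_j,v_j)$.

*Switch.* When $Y_1-(1+\nu)qX(q)$ becomes singular, perform simultaneously
$$
\begin{aligned}
q&\leftarrow\alpha q,\\
(Y_j,v_j)&\leftarrow(Y_{j+1},v_{j+1}),\qquad 1\le j<N,\\
(Y_N,v_N)&\leftarrow\alpha(Y_N,v_N)+(1-\alpha)(Y_0,v_0).
\end{aligned} \tag{11}
$$
If a switch coincides with a transmission, the switch is performed first.

This defines $\mathcal K_N$. The variables $q$ and $Y_j$ depend only on the past of the attack, so the controller is linear in the measurements. Between events, the vectors $\xi_j:=Y_j^{-1}v_j$ obey
$$
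\dot\xi_j=A\xi_j+Bu+(1-\rho)q_jY_j^{-1}W\xi_j .
$$
They are therefore predictors with state resetting, and $\xi_0$ has the same flow as the predictor in Theorem 1.

For the analysis, introduce
$$
F_j(t,\zeta):=\zeta'Y_j\zeta-2v_j'\zeta+f_j,\qquad L(\zeta,u):=(1-\rho)\zeta'W\zeta+\|u\|^2 .
$$
The scalar $f_j$ starts at zero and obeys $\dot f_j=-\mu f_j+2v_j'Bu-\|v_j\|^2-q_j\|u\|^2$. It increases by $\|y_k\|^2$ at $t_k$, and at a switch it is updated in the same way as $(Y_j,v_j)$. A transmission thus adds $\|y_k-C_k\zeta\|^2$ to every $F_j$. Comparing coefficients in $\zeta$ shows that, during flow,
$$
\partial_tF_j+\mu F_j+\nabla F_j'(A\zeta+Bu)+\tfrac14\|\nabla F_j\|^2+q_jL(\zeta,u)=0. \tag{12}
$$

We also need discounted versions of the energy and the cost. Let $e$ start at $x_0'\Pi x_0$ and increase by $\|n_k\|^2$ at $t_k$. Let $S$ be continuous with $S(0)=0$. During flow, let
$$
\dot e=-\mu e+\|d\|^2,\qquad \dot S=-(\mu+\dot q/q)S+L(x,u). \tag{13}
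$$

**Lemma 2.** *On every interval $[0,\bar t\,]$ on which the controller equations have a solution with finitely many switches, the following inequalities hold.*

*(a) $F_j\le F_0$ for all $j$, and $\alpha F_j+(1-\alpha)F_0\le F_{j+1}$ for $1\le j<N$.*

*(b) $F_1(t,\zeta)\ge q\,\zeta'X(q)\zeta$ for all $\zeta$.*

*(c) $F_j(t,x(t))+q_jS(t)\le e(t)$ for all $j$.*

*Proof.* All the inequalities hold at initialization. We check that they are preserved.

(a) Transmissions and switches preserve these inequalities by construction. For the flow, take
$$
(F,\bar F)=(F_0,F_j)\qquad\text{or}\qquad(F,\bar F)=\big(F_{j+1},\ \alpha F_j+(1-\alpha)F_0\big).
$$
In both cases $\bar F$ satisfies the equation (12) of $F$ with "$\le0$" in place of "$=0$". In the first case this is because $L\ge0$. In the second it is because $\|\cdot\|^2$ is convex and $q_{j+1}=\alpha q_j$. Hence $D:=F-\bar F$ satisfies
$$
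\partial_tD+\mu D+\nabla D'\Big(A\zeta+Bu+\tfrac14(\nabla F+\nabla\bar F)\Big)\ge0 .
$$
The vector field in parentheses is affine in $\zeta$, so its integral curves extend over the whole flow interval. Along them, $D\exp(\int\mu)$ is nondecreasing. Therefore $D\ge0$ is preserved.

It follows from (a) that $F_1\le\dots\le F_N\le F_0$, and that $F_1$ does not decrease at a switch. Inequalities between quadratic polynomials pass to their leading matrices. Consequently, $Y_1\succ(1+\nu)qX(q)$ holds again after each switch, and at all times
$$
(1+\nu)qX(q)\preceq Y_1\preceq Y_j\preceq Y_0 . \tag{14}
$$

(b) At transmissions and switches, $F_1$ does not decrease and $qX(q)$ does not increase. During flow, $F_1-q\zeta'X\zeta$ is strictly convex by (14), and its minimizer is $\hat x$. Let $m$ be its minimum.

At $\zeta=\hat x$ we have $\nabla F_1=2qX\hat x$. Substituting this and $u=-B'X\hat x$ in (12), and using $\mathcal R_q(X)=0$, gives $\partial_tF_1=-\mu F_1+\rho q\,\hat x'W\hat x$ at that point. Thus
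$$
\dot m=-\mu m+q\,\hat x'\Big(\rho W-\mu X-\frac{\dot q}{q}\,\frac{d(qX)}{dq}\Big)\hat x\ \ge\ -\mu m,
$$
where we used (8) and the fact that $\mu$ and $\dot q/q$ lie in $[0,\nu]$. Hence $m\ge0$ is preserved.

(c) Let $H_j:=F_j(t,x(t))+q_jS$. By (12) and (13),
$$
\dot H_j=-\mu H_j+\nabla F_j'd-\tfrac14\|\nabla F_j\|^2\le-\mu H_j+\|d\|^2 .
$$
At a transmission, both $H_j$ and $e$ increase by $\|n_k\|^2$. At a switch, $H_0$ is unchanged, $H_j$ becomes $H_{j+1}$ for $1\le j<N$, and $H_N$ becomes $\alpha H_N+(1-\alpha)H_0$. So $H_j\le e$ is preserved for all $j$. ∎

The next lemma shows that the level is lowered only when no controller could do much better. Let $s_1<s_2<\dots$ be the switching instants, and put $s_i:=0$ for $i\le0$.

**Lemma 3.** *Let $p$ be the level just before $s_i$. There is a $w$, silent before $s_i$ and with $E(s_i)>0$, whose response with $u=0$ satisfies*
$$
p\int_{s_{i-N}}^{s_i}x'Wx+p\,x(s_i)'X(p)x(s_i)\ge\beta E(s_i). \tag{15}
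$$
*In particular, $q(s_i)\ge\alpha\beta/\Gamma^2_{s_{i-N}}$. Moreover, the controller is defined for all $t\ge0$, and every bounded interval contains finitely many switches.*

*Proof.* Write $b=s_{i-N}$ and $t=s_i$. Consider the filter that occupies position 1 just before $t$. If $i>N$, it was created in position $N$ at time $b$. Otherwise it has been present since initialization.

Let $Y$ and $\tilde q$ be its matrix and its level on $[b,t[$. Its level is unchanged by switches and does not decrease during flow, so $\tilde q\le p$. On $[0,b[$, put $Y=Y_0$ and $\tilde q=0$.

By Lemma 2(a), $Y_0-Y_{j+1}\preceq\alpha(Y_0-Y_j)$. Hence a newly created matrix satisfies
$$
\alpha Y_N+(1-\alpha)Y_0\succeq Y_0-\alpha^N(Y_0-Y_1)\succeq(1-\alpha^N)Y_0 . \tag{16}
$$

Choose $x(t)\neq0$ in the kernel of $Y(t^-)-(1+\nu)pX(p)$. Solve (1) backwards to time 0 with
$$
u=0,\qquad d=(1+\nu)Yx,\qquad n_k=-C_kx(t_k)\quad(t_k<t),
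$$
and let the remaining $n_k$ be zero. The resulting $w$ is silent before $t$, and $E(t)>0$.

Let $V:=x'Yx$. By (14), $\mu\le\nu\lambda_{\min}(Y)$, so that $\mu Y\preceq\nu Y^2$. During flow, therefore,
$$
\dot V=(1+2\nu)\|Yx\|^2-\mu V-(1-\rho)\tilde q\,x'Wx\ \ge\ \frac{\|d\|^2}{1+\nu}-\tilde q\,x'Wx .
$$
The function $V$ starts at $x_0'\Pi x_0$ and increases by $\|n_k\|^2$ at each $t_k<t$. Its only other jump occurs when the filter is created. By (16), that jump leaves at least the fraction $1-\alpha^N$ of its value. Since $\tilde q=0$ before $b$, we obtain
$$
(1+\nu)p\,x(t)'X(p)x(t)=V(t^-)\ge\frac{1-\alpha^N}{1+\nu}E(t)-p\int_b^tx'Wx .
$$
This implies (15). The bound on $q(s_i)=\alpha p$ follows from Lemma 1(b).

It remains to prove global existence. During flow, the upper derivative of $\|Y_0\|$ is at most $2\|A\|\|Y_0\|-\|Y_0\|^2$. Its jumps are at most $\|C\|^2$ and are at least $\Delta$ apart. Thus $Y_0$ is bounded, and so is every $Y_j$ by (14). The equations for $q$ and $Y_j$ are locally Lipschitz, and those for $v_j$ are linear. The solution can therefore cease to exist only if switches accumulate.

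Suppose $s_i\le\bar t$. Since $u=0$, the left-hand side of (15) is at most $p\,c(\bar t)E(s_i)$ for a constant $c(\bar t)$ independent of $i$. So $p\ge\beta/c(\bar t)$. On the other hand, $p\le\alpha^{i-1}\bar q\exp(\bar t)$, because $\dot q\le q$. This bounds $i$. ∎

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R$ be given by (9). For every attack $\sigma$, the controller $\mathcal K_N$ satisfies*
$$
\gamma_s(\mathcal K_N,\sigma)\le R\,\gamma_s^*(\sigma),\qquad s\in\{0,\infty\},
$$
*and $\gamma_s^*(\sigma)=\Gamma_s$ for these two values of $s$. If $\gamma_\infty^*(\sigma)<\infty$, then $\gamma_0(\mathcal K_N,\sigma)<\infty$ and the loop is stable.*

*Proof.* We first bound the cost in terms of the level. Lemma 2(b) and (c) give $qS\le e$. By (13) and $\dot q/q\le\nu\mu$, we have
$$
L(x,u)\le\dot S+(1+\nu)\mu S,\qquad e(t)+\int_0^t\mu e=E(t).
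$$
Integrate the first relation over $[s,t]$. Using $S\ge0$ and $L\ge(1-\rho)(x'Wx+\|u\|^2)$, we get
$$
Z(s,t)\le\frac{1+\nu}{1-\rho}\cdot\frac{E(t)}{\inf_{[s,t]}q}\qquad\text{for all }0\le s\le t. \tag{17}
$$

We next bound the level from below. By (8) and Lemma 1(c),
$$
\bar q\ge\alpha\beta q^*\ge\alpha\beta/\Gamma_s^2\qquad\text{for all }s. \tag{18}
$$
Suppose that $q(0)<\bar q$, and let $p=q(0)/\alpha$. By the initialization rule, some $x_0\ne0$ satisfies $(1+\nu)p\,x_0'X(p)x_0\ge x_0'\Pi x_0$. Lemma 1(b), with $s=t=0$ and zero noise, gives $p\Gamma_0^2\ge\beta$. So $q(0)\ge\alpha\beta/\Gamma_0^2$ in all cases.

By Lemma 3, the same bound holds after each switch, and $q$ does not decrease between switches. Hence (17) yields $\gamma_0(\mathcal K_N,\sigma)\le R\Gamma_0$.

For the long-run gain, we claim that
$$
\liminf_{t\to\infty}q(t)\ge\alpha\beta/\Gamma_\infty^2 . \tag{19}
$$
If there are infinitely many switches, then $s_{i-N}\to\infty$, and (19) follows from Lemma 3. Otherwise $q$ is eventually nondecreasing. By (14),
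$$
\mu\ge\nu\min\{1,\ q\lambda_{\min}(X(0))\}, \tag{20}
$$
so $\mu$ is bounded away from zero and $q\to\bar q$. Then (19) follows from (18).

Together, (17) and (19) give $\gamma_\infty(\mathcal K_N,\sigma)\le R\Gamma_\infty$. With Lemma 1(a), we have shown that
$$
\Gamma_s\le\gamma_s^*\le\gamma_s(\mathcal K_N,\sigma)\le R\Gamma_s,\qquad s\in\{0,\infty\}.
$$
This proves the gain bounds. Since $N$ and $\nu$ can be chosen to make $R$ arbitrarily close to 1, it also proves $\gamma_s^*=\Gamma_s$.

Finally, let $\gamma_\infty^*<\infty$. Then $\inf_tq(t)>0$ by (19) and Lemma 3, so $\gamma_0(\mathcal K_N,\sigma)$ is finite by (17). By (20), $\mu$ is bounded away from zero. It follows from (13) and Assumption 2 that $e$ is bounded when $d$ and $n$ are bounded, and that $e\to0$ when they tend to zero.

By Lemma 2, the quadratics $F_j$ and $F_1-q\zeta'X\zeta$ are nonnegative, and their values at $x(t)$ are at most $e(t)$. Their minimizers are $\xi_j$ and $\hat x$. Using (14), each of
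$$
q\,x'Xx,\qquad q\,(x-\xi_j)'X(x-\xi_j),\qquad \nu q\,(x-\hat x)'X(x-\hat x)
$$
is therefore at most $e$. This proves stability. ∎

**Remark 2.** The stability guarantee of Theorem 1 is retained. In that setting, a silent $w$ has $x(t_k)=-n_k$ at the successful transmissions, and the waiting times are bounded. The left-hand side of (15) is then at most $p\,c_0E(s_i)$, with $c_0$ independent of $i$. So $q$ is bounded away from zero, the gains are finite by (17), and Theorem 2 gives stability.

**Remark 3.** Let $\mathcal S$ be any class of attacks, for instance the one defined by given values of $\eta,\kappa,\tau_D,T$. Theorem 2 implies
$$
\sup_{\sigma\in\mathcal S}\gamma_0(\mathcal K_N,\sigma)\le R\,\sup_{\sigma\in\mathcal S}\gamma_0(\mathcal K,\sigma)
$$
for every controller $\mathcal K$. No design tuned to $\mathcal S$ can therefore improve on $\mathcal K_N$ by more than the factor $R$, although $\mathcal K_N$ does not depend on $\mathcal S$.

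### C. Robustness against model uncertainty

We now allow $d$ and $n$ to depend on the process. Following the integral-constraint description of uncertainty [18], call a closed-loop trajectory *$\theta$-admissible* if
$$
\sup_{t\ge0}\ \big(E(t)-\theta^2Z(0,t)\big)<\infty. \tag{21}
$$
This holds whenever $(d,n)$ is the sum of a finite-energy signal and the output of a causal operator with input $(W^{1/2}x,u)$ and energy gain less than $\theta$. Examples are small time-varying errors in $A$ and $B$, sector-bounded nonlinearities, and stable unmodelled dynamics.

A controller *tolerates* $\theta$ under $\sigma$ if $Z(0,\infty)<\infty$ for every $\theta$-admissible trajectory. In that case $x$ and $\dot x$ are square integrable, so $x\to0$. The *margin* $\theta(\mathcal K,\sigma)$ is the supremum of the tolerated values, or zero if there are none. Let $\theta^*(\sigma):=\sup_{\mathcal K}\theta(\mathcal K,\sigma)$.

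**Theorem 3.** *Under Assumptions 1 and 2, every attack satisfies*
$$
\theta^*(\sigma)=\frac1{\gamma_\infty^*(\sigma)},\qquad \theta(\mathcal K_N,\sigma)\ge\frac{\theta^*(\sigma)}{R}.
$$

*Proof.* Suppose that $\theta\gamma_\infty(\mathcal K,\sigma)<1$, and choose $s$ with $\theta\gamma_s<1$. An admissible trajectory satisfies
$$
Z(0,t)\le Z(0,s)+\gamma_s^2\big(c_0+\theta^2Z(0,t)\big)
$$
for some $c_0$ and all $t\ge s$, so $Z(0,\infty)<\infty$. Thus $\theta(\mathcal K,\sigma)\ge1/\gamma_\infty(\mathcal K,\sigma)$ for every controller.

In view of Theorem 2, it remains to show that no controller tolerates $\theta$ when $\theta\Gamma_\infty>1$. As in converse small-gain arguments [19], we concatenate disturbances with disjoint supports. Fix numbers $1/\theta<g_1<g<\Gamma_\infty$.

*Step 1.* We claim that for every $a>0$ there are $t_f\ge t>a+1$ and a $\tilde w$ with the following properties. It has unit energy, vanishes outside $]a,t_f]$, is silent before $t$, and gives $Z(a,t_f)\ge g_1^2$ for all $u\in\mathcal U_t$.

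Let $s>a+1$. By (5), there are $t_f\ge t\ge s$ and a unit-energy $w$, silent before $t$ and zero after $t_f$, such that $Z(s,t_f)\ge g^2$ on $\mathcal U_t$. Let $x$ be its response with $u=0$. For $\ell>0$, define
$$
\chi(\tau):=\min\{1,(\tau-a)_+\}\exp\big(-\ell(s-\tau)_+\big),\qquad
\tilde w:=\big(0,\ \chi d+\dot\chi x,\ \{\chi(t_k)n_k\}\big).
$$
The response to $\tilde w$ with $u=0$ is $\chi x$, so $\tilde w$ is silent before $t$. For each $u\in\mathcal U_t$, the responses to $w$ and $\tilde w$ agree after $s$. Hence $\tilde w$ gives
$$
Z(a,t_f)\ge g^2+J,\qquad J:=\int_a^s\chi^2x'Wx .
$$
Outside $[a,s]$ we have $\dot\chi=0$. On $[a,s]$ we have $\dot\chi=\ell\chi$, except for an additional term on $[a,a+1]$ of size at most $\exp(-\ell(s-a-1))$. Also, the $L_2$ norm of $x$ on $[a,a+1]$ is bounded independently of $s$, because $w$ has unit energy.

The energy $\tilde E$ of $\tilde w$ therefore satisfies
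$$
\sqrt{\tilde E}\le1+\epsilon_s+\ell\sqrt{J/\lambda_{\min}(W)},
$$
where $\epsilon_s\to0$ as $s\to\infty$. By the Cauchy–Schwarz inequality,
$$
\tilde E\le\left(\frac{(1+\epsilon_s)^2}{g^2}+\frac{\ell^2}{\lambda_{\min}(W)}\right)(g^2+J).
$$
Take $\ell$ small and then $s$ large, so that the first factor is at most $1/g_1^2$. We have $\tilde E>0$, since the cost with $u=0$ is positive. Rescaling $\tilde w$ proves the claim.

*Step 2.* Fix any controller. We construct signals $w^i$ and times $a_i$, starting from $w^0=0$ and $a_0=0$. The signal $w^i$ has energy $i$ and vanishes after $a_i$, and its closed-loop response satisfies
$$
\theta^2Z(0,a_i)\ge i,\qquad E(\tau)-\theta^2Z(0,\tau)\le1\quad\text{for all }\tau. \tag{22}
$$
If this response has $Z(0,\infty)=\infty$, the controller does not tolerate $\theta$, and we are done.

Otherwise, choose $a>a_i$ with $\sqrt{Z(a,\infty)}\le g_1-1/\theta$. Take $\tilde w$ from Step 1, and set $w^{i+1}=w^i+\tilde w$ and $a_{i+1}=t_f$. The trajectory is unchanged on $[0,a]$. By (S) and the triangle inequality, the new trajectory has $\sqrt{Z(a,t_f)}\ge1/\theta$. Hence (22) holds for $i+1$.

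If the construction never stops, then $a_i\to\infty$. The limiting trajectory satisfies (21) and has $Z(0,\infty)=\infty$. ∎

Thus, if some controller that knows both $\sigma$ and $\theta$ tolerates $\theta$, then $\mathcal K_N$, which knows neither, tolerates every value below $\theta/R$.

### D. Digital predictor-based controller

Suppose that the input must be constant on each interval $[i\delta,(i+1)\delta[$. We assume that the device can integrate the controller equations exactly over each period.

The device runs $\mathcal K_N$ internally. Denote the signal called $u$ in (10) by $u_a$, with $u_a=0$ for negative times. Let $[t]:=\delta\lfloor t/\delta\rfloor$, and let $\bar u(t)$ be the mean of $u_a$ over the period that ends at $[t]$. Fix $K$ such that $A+BK$ is Hurwitz, and apply
$$
u(t)=\bar u(t)+K\phi([t]),\qquad \dot\phi=A\phi+B(u-u_a),\qquad\phi(0)=0. \tag{23}
$$
The internal copy of $\mathcal K_N$ receives $y_k-C_k\phi(t_k)$ in place of $y_k$.

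**Theorem 4.** *Under Assumptions 1 and 2, there are $\delta_0,c_1>0$, depending only on $A,B,W,K$, with the following property. For $\delta\le\delta_0$, the controller (23) satisfies the gain bounds of Theorem 2 and the margin bound of Theorem 3 for every attack, with $R$ replaced by $(1+c_1\delta)R$.*

*Proof.* We may assume $\gamma_\infty^*<\infty$, since otherwise there is nothing to prove. The pair $(x-\phi,u_a)$ is exactly the analog closed-loop response to $w$. Denote its cost by $Z_a$.

Fix $\ell>0$ such that $A+BK+\ell I$ is Hurwitz. For $s\le t$, let $\|f\|_\omega$ be the $L_2[0,t]$ norm of $\omega f$, where $\omega(\tau):=\exp(-\ell(s-\tau)_+)$. We have $\omega(\tau)\le\exp(\ell(\tau-\tau'))\,\omega(\tau')$ for $\tau\ge\tau'$. The constants in the convolution estimates below are therefore independent of $s$ and $t$.

Let $r(\tau):=\int_0^\tau(\bar u-u_a)$. Both $\|r(\tau)\|$ and $\|r([\tau])\|$ are at most $\int_{\tau-2\delta}^\tau\|u_a\|$. By Young's and Jensen's inequalities,
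$$
\|r\|_\omega+\|r([\cdot])\|_\omega=O(\delta)\|u_a\|_\omega,\qquad\|\bar u\|_\omega\le\exp(2\ell\delta)\|u_a\|_\omega .
$$
The signal $\psi:=\phi-Br$ starts at zero and obeys
$$
\dot\psi=(A+BK)\psi+BK\big(\psi([\cdot])-\psi\big)+ABr+BKBr([\cdot]).
$$
Since $\|\psi([\cdot])-\psi\|_\omega=O(\delta)\|\dot\psi\|_\omega$, the choice of $\ell$ gives
$$
\|\psi\|_\omega+\|\dot\psi\|_\omega=O(\delta)\big(\|\dot\psi\|_\omega+\|u_a\|_\omega\big).
$$
For small $\delta$, it follows that $\|\phi\|_\omega+\|\phi([\cdot])\|_\omega=O(\delta)\|u_a\|_\omega$. Consequently,
$$
Z(s,t)\le(1+c_1\delta)^2\Big(Z_a(s/2,t)+\exp(-\ell s)\,Z_a(0,s/2)\Big).
$$
Taking $s=0$ gives the bound on $\gamma_0$. Letting $s\to\infty$ gives the bound on $\gamma_\infty$, because $\gamma_0(\mathcal K_N,\sigma)<\infty$. The margin bound follows from $\theta(\mathcal K,\sigma)\ge1/\gamma_\infty(\mathcal K,\sigma)$. ∎

## IV. Example

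This example shows that a controller which is stable throughout (3) can be arbitrarily far from optimal. Take $A=B=W=\Pi=1$, $t_k=k\Delta$ and $C=\sqrt\Delta$, where $1/\Delta\ge2$ is an integer. Then $y_k/\sqrt\Delta$ measures the state, and $\sum n_k^2$ is the Riemann sum for the energy of the measurement error.

Let DoS be active on the intervals $[2i+1,2i+2[$, $i\ge0$. Condition (3) holds with $T=\tau_D=2$.

Consider first the controller of Theorem 1, with $u=-g\hat x$ for any $g>1$, and with $\hat x$ reset to $y_k/\sqrt\Delta$. Let $w$ consist of one noise sample $n_k=1$, placed at the last transmission before a DoS interval. The predictor relies on this sample throughout the interval. The cost over the next time unit is at least
$$
\frac{g^2}{\Delta}\int_0^1e^{2(1-g)\tau}d\tau\ \ge\ \frac1\Delta\left(\frac{g(1-e^{1-g})}{g-1}\right)^2\ \ge\ \frac1\Delta ,
$$
because $ge^{1-g}\le1$. The DoS interval can be chosen arbitrarily late. Thus $\gamma_0\ge\gamma_\infty\ge\Delta^{-1/2}$ for every stabilizing feedback gain.

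Consider now $\mathcal K_N$, whose parameters can be chosen independently of $\Delta$. Let $w$ be silent before $t$, and let $u=0$. For $2\le\tau\le t$, the window $[\tau-2,\tau[$ contains $1/\Delta$ successful transmissions. Each of them satisfies
$$
n_k^2=\Delta\,x(t_k)^2,\qquad x(\tau)^2\le2e^4\Big(x(t_k)^2+\int_{\tau-2}^\tau d^2\Big).
$$
Averaging over these transmissions bounds $x(\tau)^2$ by $2e^4$ times the energy of $w$ in the window. For $\tau<2$, the same estimate holds with $x_0$ in place of $x(t_k)$.

Hence (15) gives $p\ge\beta/\big(2e^4(2+X(\bar q))\big)$ at every switch. The initial level does not depend on $\Delta$. By (17), the gain of $\mathcal K_N$ is bounded independently of $\Delta$, whereas the gain of the resetting predictor diverges as $\Delta\to0$.

## V. Concluding remarks

For a known linear process with DoS on the measurement channel, a model of the attacker is not needed to obtain near-optimal quadratic performance. One finite bank of predictors comes within any prescribed factor $1+\varepsilon$ of the best energy gain, the best long-run gain and the best unstructured stability margin, for each attack separately.

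Several questions remain open. Bounded disturbances are covered by the stability statement, but optimality of the peak-to-peak gain is not claimed. The converse in Theorem 3 concerns the full class (21), and structured uncertainty may allow larger margins. The benchmark (2) uses the same samples as the controller, so processing at the sensor is a separate problem. The proof also uses the fact that $X(q)$ does not depend on the attack, which is no longer the case when the actuator channel is jammed. Finally, we do not know whether $O(\varepsilon^{-1}\log\varepsilon^{-1})$ predictors can be replaced by substantially fewer.
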